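# A short proof of the inheritance theorem for functions associated with infinite-dimensional second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order cone in a real Hilbert space $\mathcal H$ associates with each function $f:\mathbb R\to\mathbb R$ a mapping $f^{\mathcal H}:\mathcal H\to\mathcal H$. Yang, Chang and Chen showed that continuity, Lipschitz continuity and several kinds of first-order differentiability pass between $f$ and $f^{\mathcal H}$. They obtained the same for s-semismoothness, assuming B-differentiability on a neighborhood. We give a short, self-contained proof of these results and remove that assumption. The main step is to subtract a secant line from $f$, after which the spectral vectors never have to be differentiated.

**Keywords:** Hilbert space; second-order cone; slanting function; s-semismoothness

## 1. Introduction

Fix a unit vector $e$ in a real Hilbert space $\mathcal H$. We assume $\dim\mathcal H\ge2$, since the one-dimensional case is trivial. Write $x\in\mathcal H$ as $x=x'+\lambda e$ with $x'\perp e$. The second-order cone with axis $e$ is
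$$\mathbb K=\{x'+\lambda e \mid \lambda\ge\|x'\|\}.$$
Put $u_x=x'/\|x'\|$ if $x'\ne0$, and let $u_x$ be any unit vector orthogonal to $e$ if $x'=0$. The spectral values and spectral vectors of $x$ are
$$\alpha_i(x)=\lambda+(-1)^i\|x'\|,\qquad v_x^{(i)}=\tfrac12\big(e+(-1)^iu_x\big),\qquad i=1,2.$$
They satisfy $x=\sum_i\alpha_i(x)v_x^{(i)}$. For $f:\mathbb R\to\mathbb R$, set
$$f^{\mathcal H}(x)=f(\alpha_1(x))v_x^{(1)}+f(\alpha_2(x))v_x^{(2)}. \tag{1}$$
When $x'=0$ this equals $f(\lambda)e$, whichever $u_x$ is chosen.

Such mappings turn complementarity problems over $\mathbb K$ into equations [1,2]. For instance, $f(t)=\max\{t,0\}$ gives the projection onto $\mathbb K$. To apply Newton-type methods to these equations, one needs to know how regular $f^{\mathcal H}$ is. In finite dimensions this was settled by Chen, Chen and Tseng [3] with the help of matrix-valued functions, and again by direct computation in [4]. There are extensions to Euclidean Jordan algebras [5], circular cones [6] and spectral operators of matrices [7]. Hilbert spaces were treated by Yang, Chang and Chen [8]. Their main result, [8, Proposition 5.3], transfers s-semismoothness from $f$ to $f^{\mathcal H}$ and back, provided that the given function is also B-differentiable near the points concerned.

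In this paper we prove that $f^{\mathcal H}$ is s-semismooth at $x$ if and only if $f$ is s-semismooth at $\alpha_1(x)$ and $\alpha_2(x)$ (Proposition 5.3). We use the definition of [8]. No extra hypothesis is needed, although one was considered necessary there, and Example 5.1 shows that dropping it admits new functions. We also reprove the other inheritance results of [8]: continuity, strict and global Lipschitz continuity, and directional, B-, Fréchet and continuous differentiability.

Three observations make the proof short.

1. Affine functions $f$ give affine mappings $f^{\mathcal H}$, so we may assume that $f$ vanishes at both spectral values of $x$. The motion of the spectral vectors then contributes nothing to first order.
2. The Cauchy–Schwarz inequality traps the increment of a spectral value between its linearizations at the two endpoints. One endpoint gives differentiability, and the other gives slant differentiability.
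3. Given a slanting function on a neighborhood, s-semismoothness amounts to B-differentiability at a single point. This replaces the criterion [8, Proposition 5.2] and all estimates of directional derivatives at nearby points.

The first observation is related to the splitting of a spectral operator into smooth and nonsmooth parts by Ding, Sun, Sun and Toh [7, Section 2]. Their smooth part has to be differentiated, whereas ours is affine. Half of the third observation is due to Chen, Nashed and Qi [9]. The other half is a closure argument of the kind used in finite dimensions by Gfrerer and Outrata [10]. Matching spectral vectors on the axis, and testing in the direction $e$ for the converses, are devices found in [8]. Further credits appear where they apply. No result from the references is used without proof.

## 2. Preliminaries

From the definitions,
$$v_x^{(1)}+v_x^{(2)}=e,\qquad \langle v_x^{(1)},v_x^{(2)}\rangle=0,\qquad \|v_x^{(i)}\|^2=\tfrac12 .$$
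When $x$ is fixed, we write $\alpha_i$ for $\alpha_i(x)$. Adding $te$ to $x$ shifts both spectral values by $t$ and keeps the spectral vectors, so
$$f(\alpha_i+t)=2\langle f^{\mathcal H}(x+te),v_x^{(i)}\rangle\qquad(t\in\mathbb R). \tag{2}$$
Thus $f$ is obtained by restricting $f^{\mathcal H}$ to a line and applying a bounded linear functional. These operations preserve every property considered in Sections 3 and 4. **Hence (2) proves all the "only if" assertions of those two sections.**

The correspondence $f\mapsto f^{\mathcal H}$ is linear, and
$$\ell(t)=pt+q\quad\Longrightarrow\quad \ell^{\mathcal H}(y)=py+qe. \tag{3}$$
None of the properties we study is affected by adding a continuous affine mapping. Given $x$, we may therefore subtract from $f$ its secant line through $\alpha_1,\alpha_2$, or the constant $f(\lambda)$ if $x'=0$. We call this *normalizing $f$ at $x$*. Afterwards,
$$f(\alpha_1)=f(\alpha_2)=0,\qquad f^{\mathcal H}(x)=0. \tag{4}$$

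**Lemma 2.1.** *Fix $x\in\mathcal H$. For $y=x+h$, put $d_i=\alpha_i(y)-\alpha_i(x)$. If $x'=0$, choose $u_x=u_y$. Then $|d_i|\le\sqrt2\|h\|$ and, with constants depending only on $x$,*
$$v_y^{(i)}=v_x^{(i)}+O(\|h\|), \tag{5}$$
$$2\langle h,v_x^{(i)}\rangle=d_i+O(\|h\|^2),\qquad 2\langle h,v_y^{(i)}\rangle=d_i+O(\|h\|^2). \tag{6}$$

**Proof.** If $x'=0$, then (5) is trivial. Otherwise it holds because the vector
$$\|x'\|(u_y-u_x)=h'-(\|y'\|-\|x'\|)u_y$$
has norm at most $2\|h\|$. Next, the inequalities $\langle y',u_x\rangle\le\|y'\|$ and $\langle x',u_y\rangle\le\|x'\|$ give
$$\langle h,u_x\rangle\le\|y'\|-\|x'\|\le\langle h,u_y\rangle .$$
Multiplying by $(-1)^i$ and adding $\langle h,e\rangle$, we see that $d_i$ lies between $2\langle h,v_x^{(i)}\rangle$ and $2\langle h,v_y^{(i)}\rangle$. Both numbers have modulus at most $\sqrt2\|h\|$, and by (5) they differ by $O(\|h\|^2)$. □

In particular, for every open $J\subseteq\mathbb R$ the set
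$$U_J=\{y\in\mathcal H\mid \alpha_1(y),\alpha_2(y)\in J\}$$
is open.

We now recall the terminology of [8,9]. Let $F:X\to Y$ be a mapping between real Hilbert spaces. It is *strictly continuous* at $x$ if it is Lipschitz near $x$. It is *directionally differentiable* at $x$ if
$$\delta^+F(x;h)=\lim_{t\to0^+}\frac{F(x+th)-F(x)}t$$
exists for all $h$. It is *B-differentiable* at $x$ if, in addition, $F(x+h)-F(x)=\delta^+F(x;h)+o(\|h\|)$. Differentiability is meant in the Fréchet sense. Continuous differentiability at $x$ means that $F'$ exists near $x$ and is continuous at $x$ in the operator norm.

**Definition 2.1.** A mapping $G$ with values in the bounded linear operators from $X$ to $Y$ is a *slanting function for $F$ at $x$* if it is defined and bounded near $x$ and
$$F(x+h)-F(x)-G(x+h)h=o(\|h\|). \tag{7}$$
It is a slanting function for $F$ *in an open set* if it is one at every point of that set. We write $\partial_SF(y)$ for the set of all limits of sequences $G(y_k)$ with $y_k\to y$.

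**Definition 2.2.** The mapping $F$ is *s-semismooth* at $x$ if it has a slanting function $G$ in an open neighborhood of $x$ with the following properties.

(a) The limit $D(h)=\lim_{t\to0^+}G(x+th)h$ exists for all $h$, and $D(h)-G(x+h)h=o(\|h\|)$.

(b) $G(x+h)h-Vh=o(\|h\|)$, uniformly over $V\in\partial_SF(x+h)$.

A mapping with a slanting function at $x$ is continuous at $x$, by (7). We also need the following known fact; see [8, Section 5] and [10, Theorem 3.8].

**Lemma 2.2.** *If $f:\mathbb R\to\mathbb R$ has a slanting function $g$ in an open set $J$, then $f$ is strictly continuous at every point of $J$.*

**Proof.** Work in an open interval around the given point on which $|g|\le L$. By (7), each $t$ in this interval satisfies $|f(s)-f(t)|\le(L+1)|s-t|$ for all $s$ close to $t$. Given $p<q$ in the interval, continuity provides a largest $t\in[p,q]$ with $|f(t)-f(p)|\le(L+1)(t-p)$. If $t<q$, a slightly larger number would have the same property. Hence $t=q$. □

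## 3. Continuity properties of $f^{\mathcal H}$

Continuity follows from the normalization. Lipschitz continuity follows from an identity familiar from Hilbert–Schmidt estimates for functions of operators; cf. [11].

**Proposition 3.1.** *The mapping $f^{\mathcal H}$ is continuous at $x$ if and only if $f$ is continuous at $\alpha_1(x)$ and $\alpha_2(x)$.*

**Proof.** ($\Leftarrow$) Normalize $f$ at $x$. Then $\|f^{\mathcal H}(y)\|^2=\frac12\sum_if(\alpha_i(y))^2\to0$ as $y\to x$. □

**Proposition 3.2.** (a) *The mapping $f^{\mathcal H}$ is strictly continuous at $x$ if and only if $f$ is strictly continuous at $\alpha_1(x)$ and $\alpha_2(x)$.*

(b) *The mapping $f^{\mathcal H}$ is Lipschitz on $\mathcal H$ if and only if $f$ is Lipschitz on $\mathbb R$.*

**Proof.** ($\Leftarrow$) For $y,z\in\mathcal H$, let $w_{ij}=\langle v_y^{(i)},v_z^{(j)}\rangle=\frac14\big(1+(-1)^{i+j}\langle u_y,u_z\rangle\big)$. These numbers are nonnegative, and their row and column sums are $\frac12$. Expanding the squares gives
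$$\|f^{\mathcal H}(y)-f^{\mathcal H}(z)\|^2=\sum_{i,j}w_{ij}\big(f(\alpha_i(y))-f(\alpha_j(z))\big)^2 .$$
Comparison with the same identity for $f(t)=t$ shows that $f^{\mathcal H}$ is $L$-Lipschitz on $U_J$ whenever $f$ is $L$-Lipschitz on $J$. For (b), take $J=\mathbb R$. For (a), take a small interval around $\alpha_1=\alpha_2$, or the union of two small intervals around $\alpha_1\ne\alpha_2$ at a positive distance from each other. □

## 4. Differentiability properties of $f^{\mathcal H}$

One expansion covers the three pointwise notions of differentiability.

**Proposition 4.1.** *The mapping $f^{\mathcal H}$ is directionally differentiable (respectively, B-differentiable, differentiable) at $x$ if and only if $f$ has the same property at $\alpha_1(x)$ and $\alpha_2(x)$.*

**Proof.** ($\Leftarrow$) Normalize $f$ at $x$. Under any of the three hypotheses, $\varphi_i=\delta^+f(\alpha_i;\cdot)$ exists. It is linear on each half-line, hence Lipschitz. The definition of the two one-sided derivatives gives $f(\alpha_i+d)=\varphi_i(d)+o(|d|)$. By Lemma 2.1, with $y=x+h$,
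$$f^{\mathcal H}(x+h)=\sum_i\varphi_i(d_i)v_y^{(i)}+o(\|h\|)=D(h)+o(\|h\|),$$
where
$$D(h)=\sum_i\varphi_i\big(2\langle h,v_x^{(i)}\rangle\big)v_x^{(i)}. \tag{8}$$
If $x'\neq0$, the vectors $v_x^{(i)}$ do not depend on $h$. If $x'=0$, they are spectral vectors of $h$ and $\varphi_1=\varphi_2$, so $D=\varphi_1^{\mathcal H}$. In both cases $D$ is positively homogeneous. Thus $f^{\mathcal H}$ is B-differentiable at $x$, with directional derivative $D$.

If $f$ is differentiable at $\alpha_1,\alpha_2$, then the $\varphi_i$ are linear. So $D$ is bounded and linear, by (8) if $x'\ne0$ and by (3) if $x'=0$. □

Let $P_y^{(i)}h=2\langle h,v_y^{(i)}\rangle v_y^{(i)}$ and $Q_y=I-P_y^{(1)}-P_y^{(2)}$. These are three orthogonal projections with sum $I$. Given $f$, an open set $J$ and a function $g:J\to\mathbb R$, define for $y\in U_J$
$$G(y)=\sum_i g(\alpha_i(y))P_y^{(i)}+a(y)Q_y,\qquad
a(y)=\begin{cases}\dfrac{f(\alpha_2(y))-f(\alpha_1(y))}{\alpha_2(y)-\alpha_1(y)},&y'\ne0,\\[2mm] g(\alpha_1(y)),&y'=0.\end{cases} \tag{9}$$
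If $f$ is differentiable on $J$ and $g=f'$, undoing the normalization in (8) shows that $(f^{\mathcal H})'=G$ on $U_J$. This is the known Jacobian formula [2,3,8].

**Proposition 4.2.** *The mapping $f^{\mathcal H}$ is continuously differentiable at $x$ if and only if $f$ is continuously differentiable at $\alpha_1(x)$ and $\alpha_2(x)$.*

**Proof.** ($\Leftarrow$) Use (9) with $g=f'$. If $x'\ne0$, the coefficients and the projections are all continuous at $x$. If $x'=0$, the mean value theorem shows that all three coefficients tend to $f'(\lambda)$ as $y\to x$. Hence $G(y)\to f'(\lambda)I=G(x)$ in norm. □

## 5. S-semismoothness of $f^{\mathcal H}$

We first simplify Definition 2.2, and then show that (9) carries slanting functions for $f$ to slanting functions for $f^{\mathcal H}$. The part of the next proof concerning condition (a) goes back to [9].

**Proposition 5.1.** *A mapping $F:X\to Y$ is s-semismooth at $x$ if and only if it is B-differentiable at $x$ and has a slanting function in a neighborhood of $x$.*

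**Proof.** Let $G$ be any slanting function for $F$ in an open neighborhood $N$ of $x$. We show that condition (a) of Definition 2.2 is equivalent to B-differentiability at $x$, and that condition (b) always holds.

For fixed $h$, (7) gives
$$\frac{F(x+th)-F(x)}t-G(x+th)h\to0\qquad(t\to0^+).$$
So $D(h)$ exists exactly when $\delta^+F(x;h)$ does, and then the two are equal. By (7) again, the estimate in (a) is equivalent to $F(x+h)-F(x)-D(h)=o(\|h\|)$. This proves the first claim.

Given $\varepsilon>0$, choose an open ball $B\subseteq N$ centered at $x$ such that
$$\|F(z)-F(x)-G(z)(z-x)\|\le\varepsilon\|z-x\|\qquad(z\in B). \tag{10}$$
Let $x+h\in B$ and $V=\lim G(z_k)$, where $z_k\to x+h$. Since $F$ is continuous on $N$, passing to the limit in (10) gives $\|F(x+h)-F(x)-Vh\|\le\varepsilon\|h\|$. Together with (10) at $z=x+h$, this yields $\|G(x+h)h-Vh\|\le2\varepsilon\|h\|$, which is (b). □

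Off the axis $\mathbb Re$, the slanting function in the next proposition agrees with the one proposed in [8, Eq. (52)].

**Proposition 5.2.** *If $g$ is a slanting function for $f$ in an open set $J$, then the mapping $G$ of (9) is a slanting function for $f^{\mathcal H}$ in $U_J$.*

**Proof.** Fix any $x\in U_J$ and write $y=x+h$. Subtracting $pt+q$ from $f(t)$ and $p$ from $g$ subtracts $py+qe$ from $f^{\mathcal H}(y)$ and $pI$ from $G(y)$. This changes neither the hypothesis nor the conclusion, so we may assume (4). We claim that
$$a(y)=O(1),\qquad a(y)Q_yh=o(\|h\|)\qquad(h\to0). \tag{11}$$

*Case (i): $x'\ne0$.* Since $f$ is continuous on $J$, we have $a(y)\to a(x)=0$.

*Case (ii): $x'=0$.* Near $\lambda$, the function $g$ is bounded and $f$ is Lipschitz by Lemma 2.2. So $a(y)$ is bounded. Also, $h=y-\lambda e$ lies in the span of $v_y^{(1)},v_y^{(2)}$, so $Q_yh=0$.

This proves (11), and it follows that $G$ is bounded near $x$. By (1), (4) and (9),
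$$f^{\mathcal H}(y)-f^{\mathcal H}(x)-G(y)h=\sum_i\Big[f(\alpha_i+d_i)-g(\alpha_i+d_i)\,2\langle h,v_y^{(i)}\rangle\Big]v_y^{(i)}-a(y)Q_yh .$$
By (6), the $i$th bracket equals $f(\alpha_i+d_i)-g(\alpha_i+d_i)d_i+O(\|h\|^2)$. This is $o(\|h\|)$, because $f(\alpha_i)=0$, $|d_i|\le\sqrt2\|h\|$, and $g$ is a slanting function for $f$ at $\alpha_i$. The last term is $o(\|h\|)$ by (11). □

The main result now follows.

**Proposition 5.3.** *Let $f:\mathbb R\to\mathbb R$ and $x\in\mathcal H$. Then $f^{\mathcal H}$ is s-semismooth at $x$ if and only if $f$ is s-semismooth at $\alpha_1(x)$ and $\alpha_2(x)$.*

**Proof.** B-differentiability passes in both directions by Proposition 4.1. By Proposition 5.1, it remains to transfer slanting functions on neighborhoods.

($\Leftarrow$) Take slanting functions for $f$ in disjoint open intervals around $\alpha_1$ and $\alpha_2$, or in one interval if $\alpha_1=\alpha_2$. They define a slanting function in the union $J$ of these intervals. Proposition 5.2 then gives one for $f^{\mathcal H}$ in the neighborhood $U_J$ of $x$.

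($\Rightarrow$) Let $G$ be any slanting function for $f^{\mathcal H}$ in the open ball of radius $r$ around $x$. Put
$$g_i(\alpha_i+t)=2\langle G(x+te)e,v_x^{(i)}\rangle\qquad(|t|<r).$$
This function is locally bounded. Apply (7) at the point $x+te$ with $h=se$, and take the inner product with $2v_x^{(i)}$. By (2), the result is
$$f(\alpha_i+t+s)-f(\alpha_i+t)-g_i(\alpha_i+t+s)s=o(|s|).$$
Thus $g_i$ is a slanting function for $f$ in $(\alpha_i-r,\alpha_i+r)$. □

Finally, we check that s-semismoothness does not imply the extra hypothesis of [8, Proposition 5.3].

**Example 5.1.** Choose $\varphi:\mathbb R\to\mathbb R$ supported in $[-\frac14,\frac14]$ and smooth away from $0$, with $\varphi(0)=0$ and $\varphi(t)=t\sin(\log\log(1/|t|))$ for small $t\ne0$. Let $\psi=\varphi'$ away from $0$, and $\psi(0)=0$. For small $t\neq0$,
$$|\varphi(t)-t\psi(t)|\le\frac{|t|}{\log(1/|t|)} .$$
Hence $\psi$ is a bounded slanting function for $\varphi$ in $\mathbb R$, although $\varphi$ has no one-sided derivative at $0$. Set
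$$f(t)=\sum_{n\ge1}4^{-n}\varphi(2^nt-1),\qquad g(t)=\sum_{n\ge1}2^{-n}\psi(2^nt-1).$$
In each sum the terms have disjoint supports, which accumulate only at $0$. Moreover, $f(t)=O(t^2)$ and $g(t)=O(|t|)$. So $g$ is a slanting function for $f$ in $\mathbb R$, and $f'(0)=0$. By Propositions 5.1 and 5.3, both $f$ and $f^{\mathcal H}$ are s-semismooth at the origin. However, directional differentiability fails for $f$ at every $2^{-n}$, and hence for $f^{\mathcal H}$ at every $2^{-n}e$.
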